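\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,mathptmx,fullpage,mathtools,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}{Open Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\MAX}{\operatorname{MAX}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\clamp}{\operatorname{clamp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Vone}{\mathbf V^1}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\EOL}{\textsc{End-of-Line}}
\newcommand{\Su}{\mathsf S}
\newcommand{\Pd}{\mathsf P}
\title{A Barrier to Feasible Lower Bounds for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
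\begin{document}

\begin{abstract}
A ReLU network that is too shallow or too small to compute the maximum of $n$ numbers is wrong on some input.
Can that input be found efficiently?
We show that in general it cannot, if the $\PPAD$-complete problem \EOL{} is sufficiently hard.
From any instance we build a shallow network that equals the maximum exactly on all real inputs except those that encode a solution.
For integer weights, $\lceil\log_2n\rceil$ hidden layers are necessary.
Myrisiotis (2026) found errors in polynomial time at every fixed depth $K$ and asked for the same at logarithmic depth.
If \EOL{} requires exponential time, we prove that no depth tending to infinity admits such a refuter, and that the exponent at depth $K$ is $\Omega(2^K)$.
For unrestricted rational weights, the same hypothesis excludes a polynomial-time refuter for every superpolynomial size lower bound at one absolute constant depth.
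Subexponential hardness of \EOL{}, which follows from that of learning with errors, gives the conclusions for integer networks of depth $\omega(\log\log n)$ and for rational networks of quasi-polynomial size and constant depth.
Under the respective hypotheses, none of these lower bounds is provable in $\Vone$, the theory of polynomial-time reasoning.
\end{abstract}

\maketitle

\section{Introduction}

A lower bound for exact computation promises an error in every network that is too shallow or too small.
A refuter is an algorithm that reads such a network and prints an input on which it is wrong.
Every proof that stays within polynomial-time reasoning contains a polynomial-time refuter.
We show that, if $\PPAD$ is sufficiently hard, neither the known depth lower bounds for ReLU networks nor superpolynomial size lower bounds at constant depth have one.

The function to be computed is $\MAX_n(x)=\max\{x_1,\ldots,x_n\}$ on $\R^n$, and depth is the number of hidden layers.
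There are two regimes.

With integer weights, Haase, Hertrich and Loho proved that depth $\lceil\log_2n\rceil$ is necessary at any size \cite{HHL23}.
Myrisiotis made every fixed-depth case of this theorem feasible: for each $K$, a $\mathsf{TC}^0$ refuter with a $\mathbf{VTC}^0$ correctness proof handles all networks of depth $K$ with more than $2^K$ inputs \cite[Theorem~1.1]{Myr26}.
The exponent of its running time depends on $K$.
That paper asks whether one polynomial-time refuter, and one proof in $\Vone$, can cover the whole logarithmic range \cite[Open Problem~1]{Myr26}.

With arbitrary rational weights, depth two suffices \cite{BHRSY26,TR26,Zim26}, but the constructions have exponential size.
The question is now whether polynomial size is possible at constant depth.
Safran proved superlinear lower bounds \cite{Saf26}.
Since the maximum is easy for Boolean threshold circuits, the barriers of Boolean complexity give no reason to expect that much stronger bounds are difficult.

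We give one construction that applies to both regimes.
It produces networks that appear to beat the lower bounds: they are very shallow, and finding an error in them requires solving a hard search problem.
It is easy to hide an error in a correct network, by adding a small bump at the solution of a hard problem.
That approach is not available here, because no correct network of the required depth and size is known, and for integer weights none exists.

\subsection{Our Results}

An instance of \EOL{} uses circuits of size $m$ to describe an exponentially large graph of directed paths and cycles, together with the start of one path.
The task is to find another end of a path, and it is complete for $\PPAD$ \cite{Pap94}.
We use four hypotheses, listed from strongest to weakest.
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item For some $\varepsilon>0$, \EOL{} has no algorithm with running time $O(2^{\varepsilon m})$.
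\item For some $a$, it has no algorithm with running time $O(2^{m/(\log m)^a})$.
\item For some $\varepsilon>0$, it has no algorithm with running time $O(2^{m^\varepsilon})$.
\item It has no quasi-polynomial-time algorithm.
\end{enumerate}
Hypothesis (H2) is the exponential time hypothesis for $\PPAD$ \cite{BPR16}, and (H1) is its sharp form.
Hypothesis (H3) follows from subexponential hardness of learning with errors \cite{JKKZ21}.
Table~\ref{tab:results} lists the conclusions.

\begin{table}[ht]
\centering
\caption{Classes of networks without a polynomial-time refuter; $c$ is an absolute constant.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
Hypothesis & Integer weights & Rational weights\\
\midrule
(H1) & any depth $K(n)\to\infty$ & depth $c$, any length $n^{\omega(1)}$\\
(H2) & depth $\omega(\log\log\log n)$ & depth $c$, length $n^{(\log\log n)^{\omega(1)}}$\\
(H3) & depth $\omega(\log\log n)$ & some constant depth, length $2^{(\log n)^{c+1}}$\\
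(H4) & depth $(\log n)^{\Omega(1)}$ & \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{\emph{The networks.}}
The main construction is unconditional.

\begin{theorem}[Informal; restated as Theorem~\ref{thm:networks}]
For all $n\ge k$, an \EOL{} instance of size $m$ can be turned into an integer network on $n$ inputs, of depth $\log k+O(1)$ and length $(mn^k2^{m/k})^{O(1)}$, each of whose errors yields a solution.
For fixed $\gamma>0$ and $n=2^{m^\gamma}$, there is also such a network of depth $O(\log\log n)$ and quasi-polynomial length.
Both constructions have rational versions of constant depth.
\end{theorem}

\paragraph{\emph{Integer weights.}}
The fixed-depth theorem of \cite{Myr26} turns out to be the most that polynomial time can achieve.

\begin{theorem}[Informal; restated as Theorem~\ref{thm:integer} and Corollary~\ref{cor:exponent}]
Under \textup{(H1)}, a nondecreasing depth lower bound for integer networks has a polynomial-time refuter if and only if it is bounded.
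The best exponent at depth $K$ is between $\Omega(2^K)$ and $O(K2^K)$.
Under \textup{(H4)} alone, Open Problem~1 of \cite{Myr26} has a negative answer.
\end{theorem}

\paragraph{\emph{Unrestricted weights.}}
For rational weights the construction is a barrier to lower bounds that have not yet been proved.

\begin{theorem}[Informal; restated as Theorem~\ref{thm:rational} and Corollary~\ref{cor:v1}]
Under \textup{(H1)}, there is a constant depth at which no superpolynomial size lower bound for $\MAX_n$ has a polynomial-time refuter or a proof in $\Vone$.
Under \textup{(H3)}, the same holds for every size lower bound above a fixed quasi-polynomial.
\end{theorem}

\subsection{Our Techniques}

\paragraph{\emph{One scale at a time.}}
Suppose that only $2k$ coordinates are close to the maximum, relative to a known scale $\sigma$.
Approximate comparisons can then identify them, and a small network for $\MAX_{2k}$ finishes the computation.
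Large ties can be broken by adding $\lambda_i\sigma$ to $x_i$, but the perturbation must disappear in the end.
We therefore perturb the first $j$ coordinates at a scale $\sigma_j$ comparable to the distance between their maximum and the true maximum.
The last scale is zero, so the perturbed prefix maxima telescope to $\MAX_n$.
Each increment has size $O(\sigma_j)$ and can be analyzed at that single scale.

\paragraph{\emph{Cancellation along a line.}}
A fixed perturbation $\lambda$ is defeated by an input close to $-\lambda\sigma$.
We give every vertex $s$ of the \EOL{} graph its own perturbation $\lambda(s)$, and hence its own perturbed maximum $P^s$.
We start from $P^{s_0}$, where $s_0$ is the given source, and subtract $P^s-P^{s'}$ for every edge $s\to s'$ that touches a vertex with a large tie.
Such a vertex enters the sum once with each sign, so the network never needs its exact value.
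The cancellation fails only at the other ends of paths.

\paragraph{\emph{Listing the large ties.}}
The sum has exponentially many terms, and the network must find the nonzero ones in constant depth.
A large tie for $s$ means that $\lambda(s)$ agrees in many positions with a word read from the input.
Finding these vertices is thus a list-decoding problem.
Reed--Solomon codes suffice under (H1) and (H2).
The weaker hypotheses require decoding from very few agreements, for which we use the reconstruction procedure of a pseudorandom generator.

\paragraph{\emph{From bits to real inputs.}}
A network reads bits correctly only away from the boundaries of its grid.
We use several shifted grids, one of which is always safe.
A telescoping sum of clamps then discards the unsafe results exactly, in one layer.

\subsection{Other Related Work}

\paragraph{\emph{Refuters and barriers.}}
Chen, Jin, Santhanam and Williams study the consequences of efficient refuters \cite{CJSW21}, and Li, Li and Ren classify refuter problems for resolution \cite{LLR24}.
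Vardi and Shamir \cite{VS20} transfer the natural proofs barrier \cite{RR97} to approximation by neural networks.
Their argument passes through threshold circuits and does not apply to the maximum.
Averkov, Hojny and Merkert extend the integer depth bound to denominators that avoid a fixed prime \cite{AHM25}.
Our integer networks belong to all these classes, so the hardness applies to their bound as well.

\paragraph{\emph{Embeddings of \EOL.}}
Hiding a path inside a continuous function goes back to Hirsch, Papadimitriou and Vavasis \cite{HPV89}.
Rubinstein \cite{Rub16} placed the vertices at the words of an error-correcting code and made the graph local by storing partial computations.
We borrow both ideas.
Gao, Roghani, Rubinstein and Saberi \cite{GRRS24} show that Sperner's problem stays hard when far fewer colors are requested than the lemma guarantees.
Our results are of the same kind, for a lower bound with a great deal of slack.

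\paragraph{\emph{Ingredients.}}
Our scales use a gating formula like that of Safran, Reichman and Valiant \cite{SRV24}.
Shifted grids are classical in superposition theorems \cite{Ost65}.
Boolean circuits have recently been turned into exact real-input networks of polynomial size \cite{Vir26}, while here the depth is the issue.
Our second code combines Trevisan's extractor \cite{Tre01}, viewed as a code \cite{TZ04}, with the redistribution of symbols from \cite{ABNNR92}.
The contribution is the decomposition of the maximum by scales and the cancellation that confines all errors to solutions.

\subsection{Discussion}

The barrier does not suggest that the lower bounds are false.
The integer depth bound is true, and it is subject to the barrier.
What the results show is that a proof must use a nonconstructive principle, as the parity argument of \cite{HHL23} does.

Two limits should be noted.
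The constant depth in the rational results is larger than two, and we have not optimized it.
Also, those results concern a single refuter for a superpolynomial bound.
They allow a separate refuter, with its own exponent, for each bound $n^a$.

\subsection{Open Problems}

\begin{openproblem}[Two hidden layers]
Does the barrier hold for rational networks of depth two?
\end{openproblem}

\begin{openproblem}[Polynomial length]
Under (H3), are there networks of constant depth and polynomial length whose errors cannot be found in polynomial time?
\end{openproblem}

\subsection*{AI Disclosure}
This paper, including its proofs, was written by an AI system.
The proofs have not been machine-checked.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the models and makes the \EOL{} graph shallow.
Section~\ref{sec:codes} constructs the codes.
Section~\ref{sec:cancel} proves the cancellation identity, and Section~\ref{sec:network} turns it into a network.
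Section~\ref{sec:refuters} derives the consequences.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Networks and Threshold Circuits}

Logarithms are binary, $[n]=\{1,\ldots,n\}$, and $n\ge2$.
A network alternates rational affine maps with the coordinatewise function $\relu(u)=\max(u,0)$ and ends with an affine map to $\R$.
Its \emph{length} $|N|$ is the number of bits in an explicit list of its weights and biases.
It is an \emph{integer network} if all of them are integers.
An \emph{error} of $N$ is a point $x$ with $N(x)\ne\MAX_n(x)$.
A \emph{refuter} for a class of networks outputs a rational error of every member with sufficiently many inputs.
Its running time is measured in $|N|$.

Since $u=\relu(u)-\relu(-u)$, we may let neurons read all earlier layers, at a polynomial cost in length.
Put
\[
\clamp(u;w)=\relu(u+w)-\relu(u-w)-w.
\]
For $w\ge0$ this is the point of $[-w,w]$ nearest to $u$.
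It takes one layer, equals $0$ when $w=0$, and equals $u$ when $|u|\le w$.

\begin{fact}[Maximum blocks]
\label{fact:blocks}
For $b\ge2$, the function $\MAX_b$ has an integer network of depth $\lceil\log b\rceil$, constructible in time $\poly(b)$.
It also has a rational network of depth two, constructible in time $2^{\poly(b)}$.
\end{fact}
The first network is the binary tree.
The second is due to \cite{BHRSY26,TR26,Zim26}, and the time bound follows from \cite[Corollary~E.1]{Myr26}.

A threshold gate tests $\sum_iw_ib_i\ge w_0$ on bits $b_i$, with integer weights that are written in unary when size is measured.
Threshold circuits of constant depth and polynomial size can count, compute parities, and test equality.
If $\sigma>0$ and each bit $b$ is represented by the real number $\sigma b$, then a threshold gate is computed by
\begin{equation}
\label{eq:gate}
\relu\Bigl(\sum_iw_i\,\sigma b_i-(w_0-1)\sigma\Bigr)-\relu\Bigl(\sum_iw_i\,\sigma b_i-w_0\sigma\Bigr).
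\end{equation}

\subsection{A Shallow Form of End-of-Line}

An instance consists of Boolean circuits $\Su,\Pd\colon\{0,1\}^r\to\{0,1\}^r$ of fan-in two, with $g$ gates in total, such that $\Pd(0)=0\ne\Su(0)$.
A solution is a string $u$ with $\Pd(\Su(u))\ne u$ or with $\Su(\Pd(u))\ne u\ne0$.
We call $m=2(r+g+1)$ the size of the instance.

For a directed graph with a distinguished vertex $s_0$, put
\[
\partial(s)=\operatorname{outdeg}(s)-\operatorname{indeg}(s)-[s=s_0].
\]
A \emph{defect} is a vertex with $\partial(s)\ne0$.

\begin{lemma}[Shallow graphs]
\label{lem:graph}
From an instance of size $m$ one can construct, in polynomial time, a vertex $s_0$ and constant-depth circuits that list the edges at each vertex of a directed graph on $\{0,1\}^m$.
All in-degrees and out-degrees are at most one, and a solution can be read from every defect.
\end{lemma}
\begin{proof}
Let $\tr(u)$ consist of $u$ followed by the values of all $g$ gates on input $u$, in topological order.
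A vertex encodes a pair of strings of length at most $r+g$, each padded with a one followed by zeros.
Write $\varnothing$ for the empty string.
There are three kinds of edges.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item For every $u$, a path from $(\tr(u),\varnothing)$ to $(\tr(u),\tr(\Su(u)))$ appends one bit at a time to the second string.
\item For every $v\ne0$, a path from $(\tr(\Pd(v)),\tr(v))$ to $(\varnothing,\tr(v))$ deletes one bit at a time from the end of the first string.
\item For every $v\ne0$, an edge leads from $(\varnothing,\tr(v))$ to $(\tr(v),\varnothing)$.
\end{enumerate}
The strings $\Su(u)$ and $\Pd(u)$ can be read from $\tr(u)$.
A prefix of a transcript is verified by checking all its bits in parallel, and its next bit is either copied or computed by one gate.
So the edges at a vertex are computable in constant depth.

Put $s_0=(\tr(0),\varnothing)$.
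Only a vertex of the form $(\tr(u),\tr(v))$ can be a defect.
It has an incoming edge exactly when $v=\Su(u)$, and an outgoing edge exactly when $v\ne0$ and $u=\Pd(v)$.
If it has only the outgoing edge, then $\Su(\Pd(v))\ne v\ne0$.
If it has only the incoming edge, then $\Pd(\Su(u))\ne u$; for $v=0$ this holds because $\Pd(0)=0\ne u$.
\end{proof}

\section{Codes with Shallow List Decoders}
\label{sec:codes}

A \emph{listable code} with parameters $(m,n,k,L)$ is a map
\[
\lambda\colon\{0,1\}^m\to\{0,\ldots,Q-1\}^n,\qquad 2\le Q\le L,
\]
together with two threshold circuits of size at most $L$ and depth bounded by an absolute constant.
The \emph{encoder} computes $\lambda$.
The \emph{decoder} receives a word $r\in\{0,\ldots,Q-1\}^n$ and prints a list of at most $L$ strings.
The list must include every $s$ such that $\lambda_i(s)=r_i$ for at least $k$ indices $i$, and it may include other strings.
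Symbols are written in binary.

\begin{lemma}[Decoding by interpolation]
\label{lem:rs}
For $1\le k\le n$ there is a listable code with $L=(mn^k2^{m/k})^{O(1)}$, constructible in time $\poly(L)$.
\end{lemma}
\begin{proof}
Let $Q$ be the least prime above $\max(n,2^{\lceil m/k\rceil})$.
Split $s$ into the $k$ coefficients of a polynomial over $\mathbb F_Q$ of degree less than $k$, and let $\lambda_i(s)$ be its value at $i$.
The decoder interpolates on each of the $\binom nk$ sets of $k$ positions and prints the corresponding bits of the coefficients.
Every field element computed by either circuit is a fixed weighted sum of input bits, reduced modulo $Q$, with weights below $Q$.
Threshold gates determine the exact value of that sum, and a disjunction over the possible values gives each bit of its residue.
\end{proof}

The second code avoids the factor $n^k$.
It uses three standard results.
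An oracle circuit for a set $T$ is a Boolean circuit with additional gates that test membership in $T$, and similarly for a Boolean function.

\begin{fact}[Pseudorandomness]
\label{fact:prg}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item For all $m$ and $\beta>0$ there is an $\mathbb F_2$-linear map $s\mapsto E_s$ from $\{0,1\}^m$ to functions $\{0,1\}^\ell\to\{0,1\}$, with $2^\ell=\poly(m/\beta)$, computable in time $\poly(m/\beta)$, with the following property.
If $f$ agrees with $E_s$ on a $\frac12+\beta$ fraction of its inputs, then $j\mapsto s_j$ has an $f$-oracle circuit of size $\poly(\log m,1/\beta)$.
This is the concatenated Reed--Muller and Hadamard code of \cite{STV01}.
\item For $1\le a\le\ell$ and $w\le2^{O(a)}$ there are sets $J_1,\ldots,J_w\subseteq[d]$ of size $\ell$, with $d=O(\ell^2/a)$ and pairwise intersections of size at most $a$, constructible in time $\poly(w,2^d)$.
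For $E\colon\{0,1\}^\ell\to\{0,1\}$, put $\operatorname{NW}_E(y)=(E(y|_{J_1}),\ldots,E(y|_{J_w}))$.
If $T\subseteq\{0,1\}^w$ satisfies $\Pr_y[\operatorname{NW}_E(y)\in T]\ge|T|/2^w+\frac14$, then some $T$-oracle circuit of size $\poly(w,2^a,\ell)$ agrees with $E$ on a $\frac12+\frac1{4w}$ fraction of its inputs \cite{NW94,Tre01}.
\item For all $n$ and $d$ there are polynomial-time computable maps $h_1,\ldots,h_Y\colon[n]\to\{0,1\}^d$, with $Y=(\log2n)^{O(1)}$, such that the images of any set of at least $4^d$ indices together cover at least half of $\{0,1\}^d$.
This follows from the extractors of \cite[Theorem~1.5]{GUV09}, and it is vacuous when $4^d>n$.
\end{enumerate}
\end{fact}

\begin{lemma}[Decoding by reconstruction]
\label{lem:nw}
For every integer $t$ with $\log(mn)\le t\le m$ there is a listable code with $\log k=O(\log^2m/\log t)$ and $L=2^{\poly(t)}$, constructible in time $2^{\poly(t)}$.
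\end{lemma}
\begin{proof}
Take $Y$ from part~(c), and let $w=O(t)$ be the least integer with $2^w\ge4nY$.
Apply (a) with $\beta=1/(4w)$, so that $\log m\le\ell=O(\log m)$.
Apply (b) with $a=\lfloor\log t\rfloor$, and put $k=4^d$.
Let the binary digits of $\lambda_i(s)$ be the $Y$ blocks
\[
\operatorname{NW}_{E_s}(h_1(i)),\ \ldots,\ \operatorname{NW}_{E_s}(h_Y(i)).
\]
There are $wY=\poly(t)$ digits.
Each is a parity of bits of $s$, which gives the encoder.

Given a word $r$, let $T\subseteq\{0,1\}^w$ be the set of all blocks of all its symbols.
Then $|T|\le nY\le2^w/4$.
If $\lambda(s)$ agrees with $r$ in $k$ positions, part~(c) gives $\operatorname{NW}_{E_s}(y)\in T$ for at least half of all $y$.
By (b) and (a), the function $j\mapsto s_j$ has a $T$-oracle circuit of size at most some $t'=\poly(t)$.

The decoder has one list entry for each of the $2^{\poly(t)}$ oracle circuits of size at most $t'$.
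This entry is the string of its values at $j=1,\ldots,m$.
For a fixed circuit and a fixed $j$, the value is given by a decision tree of depth at most $t'$ in the bits $[z\in T]$.
It is therefore a disjunction of at most $2^{t'}$ conjunctions of these bits and their negations.
Each bit $[z\in T]$ is a disjunction of $nY$ equality tests.
The decoder thus has constant depth and size $2^{\poly(t)}$.
Since $m,n\le2^t$ and $d=O(t^2)$, the construction takes time $2^{\poly(t)}$.
\end{proof}

\section{Perturbed Maxima and Their Cancellation}
\label{sec:cancel}

Fix the graph of Lemma~\ref{lem:graph} and a listable code with parameters $(m,n,k,L)$.
All quantities in this section are functions of $x\in\R^n$.

\paragraph{\emph{Scales.}}
Write $H=\MAX_n(x)$, $M_j=\max_{i\le j}x_i$ and $\delta_j=H-M_j$.
For $z\in\R^j$ with $j\le n$, put $y_i(z)=\sum_{l\le j}\relu(z_l-z_i)$.
Then
\begin{equation}
\label{eq:deficit}
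\max z-z_i\le y_i(z)\le n(\max z-z_i).
\end{equation}
With $y_i=y_i(x)$, define
\[
\sigma_j=\sum_{i\le j}\relu\Bigl(y_i-2\sum_{l\le j}\relu(y_i-y_l)\Bigr).
\]
An integer network of depth three computes all the $\sigma_j$.

\begin{lemma}[Scales]
\label{lem:scale}
For every $j$ we have $\delta_j\le\sigma_j\le n^2\delta_j$.
In particular, $\sigma_n=0$ and $\sigma_{j+1}\le n^2\sigma_j$.
\end{lemma}
\begin{proof}
Let $\mu=\min_{i\le j}y_i$, so that $\delta_j\le\mu\le n\delta_j$ by \eqref{eq:deficit}.
The summand of a minimizing index is $\mu$.
Every summand is at most $\relu(2\mu-y_i)\le\mu$.
Hence $\mu\le\sigma_j\le n\mu$.
The last two claims follow from $\delta_n=0$ and $\delta_{j+1}\le\delta_j$.
\end{proof}

\paragraph{\emph{Perturbations and ties.}}
For a vertex $s$, define the vector $z_j^s\in\R^j$ and its maximum by
\[
z^s_{j,i}=x_i+\lambda_i(s)\sigma_j,\qquad P_j^s=\max_{i\le j}z^s_{j,i}.
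\]
Thus
\begin{equation}
\label{eq:range}
M_j\le P_j^s\le M_j+(Q-1)\sigma_j.
\end{equation}
Large ties are detected by the function
\[
\Phi_j^s=Q\,\relu\Bigl(\sum_{i\le j}\relu\bigl(2\sigma_j-8y_i(z_j^s)\bigr)-2k\sigma_j\Bigr).
\]
Call $s$ \emph{active} at $j$ if $\Phi_j^s>0$, and \emph{crowded} at $j$ if $\Phi_j^s\ge Q\sigma_j>0$.

\begin{lemma}[Detecting ties]
\label{lem:ties}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item If $s$ is active at $j$, then $\sigma_j>0$ and more than $k$ indices satisfy $z_{j,i}^s>P_j^s-\sigma_j/4$.
\item If $\sigma_j>0$ and more than $2k$ indices satisfy $z^s_{j,i}\ge P_j^s-\sigma_j/(8n)$, then $s$ is crowded at $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each summand in the definition of $\Phi_j^s$ lies in $[0,2\sigma_j]$.
By \eqref{eq:deficit}, it is positive only at the indices described in (a), and it is at least $\sigma_j$ at the indices described in (b).
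\end{proof}

\paragraph{\emph{The signed sum.}}
Define
\begin{equation}
\label{eq:G}
G_j=P_j^{s_0}-\sum_{s\to s'}\clamp\bigl(P_j^s-P_j^{s'};\ \Phi_j^s+\Phi_j^{s'}\bigr),
\end{equation}
where the sum is over all edges of the graph.
Only edges with an active endpoint contribute.
No vertex is active when $j=1$ or when $\sigma_j=0$, and in the second case $M_j=H$.
Therefore
\begin{equation}
\label{eq:ends}
G_1=x_1+\lambda_1(s_0)\sigma_1,\qquad G_j=H\ \text{ if }\sigma_j=0,\qquad H=G_1+\sum_{j<n}(G_{j+1}-G_j).
\end{equation}

The next lemma says that the exact values at crowded vertices are irrelevant, except at defects.

\begin{lemma}[Cancellation]
\label{lem:cancel}
Let numbers $\widetilde P^s\in[P_j^s-\sigma_j,P_j^s]$ be given for all vertices, with $\widetilde P^s=P_j^s$ unless $s$ is crowded at $j$.
Let $\widetilde G_j$ be obtained from \eqref{eq:G} by replacing every $P_j^s$ with $\widetilde P^s$ and keeping every $\Phi_j^s$.
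Then
\[
\widetilde G_j-G_j=-\sum_s\partial(s)\,(\widetilde P^s-P_j^s).
\]
In particular, $\widetilde G_j=G_j$ unless some defect is crowded at $j$.
\end{lemma}
\begin{proof}
The term of an edge without a crowded endpoint does not change.
By \eqref{eq:range}, all the numbers $P_j^s$ and $\widetilde P^s$ lie in one interval of length $Q\sigma_j$.
On an edge with a crowded endpoint, the clamp therefore equals its first argument both before and after the replacement.
So the change at a crowded vertex $s$ enters with coefficient $[s=s_0]-\operatorname{outdeg}(s)+\operatorname{indeg}(s)=-\partial(s)$.
\end{proof}

\section{From Local Formulas to a Network}
\label{sec:network}

We now compute each increment in \eqref{eq:ends}.
Fix $j<n$, write $\sigma=\sigma_j$, and put
\[
W=n^2Q+4,\qquad\eta=\frac1{128n^3Q^2},\qquad F=n^2+1,\qquad R=\frac{3(F+1)}\eta,\qquad B=6n^3Q^2L.
\]
The $F$ \emph{features} are the differences $x_i-x_l$ for $i,l\in[n]$, and the next scale $\sigma_{j+1}$.
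When $\sigma>0$, a \emph{reading} assigns to each feature $u$ a multiple of $1/R$ in $[-W,W]$ that is within $\eta$ of $\clamp(u/\sigma;W)$.
We write $a_{il}$ for its value at $x_i-x_l$, and $a_0$ for its value at $\sigma_{j+1}$.
Rounding always gives a reading.

\subsection{What a Reading Determines}

Assume $\sigma>0$, and fix a reading and $h\in\{j,j+1\}$.
Put $\rho=\sigma_h/\sigma\in[0,n^2]$.
Let $\bar\rho=1$ if $h=j$ and $\bar\rho=a_0$ otherwise, so that $|\bar\rho-\rho|\le\eta$.
Put $\epsilon=Q\eta$.
We make three definitions, which depend on $x$ only through the reading.

The \emph{pivot} $p$ is the least index in $[j+1]$ with $a_{ip}\le\eta$ for all $i\le j+1$.
It exists, because an index attaining $M_{j+1}$ qualifies.

The set of \emph{candidates} for a vertex $s$ is
\[
A_h^s=\bigl\{i\le h:\ a_{ip}+\lambda_i(s)\bar\rho\ge a_{lp}+\lambda_l(s)\bar\rho-2\epsilon\ \text{ for all }l\le h\bigr\}.
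\]

Finally, for each $l\le h$ and each symbol $v$, form a word as follows.
For $i\le h$, its $i$th letter is the unique symbol $v'$ with $|a_{il}+(v'-v)\bar\rho|<\bar\rho/2$, if there is one.
All other letters are zero.
Let $\Lambda_h$ be the union of the decoder's lists for these words, so that $|\Lambda_h|\le nQL$.

\begin{lemma}[Local data]
\label{lem:local}
The following hold for every vertex $s$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item The set $A_h^s$ contains every index attaining $P_h^s$.
\item Every $i\in A_h^s$ satisfies $z_{h,i}^s\ge P_h^s-\sigma_h/(8n)$ and $|z^s_{h,i}-x_p|\le W\sigma$.
\item If $|A_h^s|>2k$, then $s$ is crowded at $h$.
\item If $s$ is active at $h$, then $s\in\Lambda_h$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\le h$ put
\[
\zeta_i=\frac{z_{h,i}^s-x_p}\sigma=\frac{x_i-x_p}\sigma+\lambda_i(s)\rho,\qquad\bar\zeta_i=a_{ip}+\lambda_i(s)\bar\rho.
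\]
The choice of $p$ gives $(x_i-x_p)/\sigma\le2\eta$, and hence $\zeta_i\le W$.
Also $\max_i\zeta_i\ge-\delta_h/\sigma\ge-1$.

If $(x_i-x_p)/\sigma<-W$, then both $\zeta_i$ and $\bar\zeta_i$ are below $-3$.
At every other index, $|\bar\zeta_i-\zeta_i|\le\epsilon$.
Thus $\max_i\bar\zeta_i\ge-1-\epsilon$, and indices of the first kind are neither maximizers nor candidates.
This proves (a) and shows that every candidate satisfies
\begin{equation}
\label{eq:close}
z_{h,i}^s\ge P_h^s-4\epsilon\sigma.
\end{equation}
In particular, $-2\le\zeta_i\le W$ for every candidate, which is the second claim of (b).
For the remaining claims, put $\rho_0=1/(4n^2Q)$, so that $4\epsilon=\rho_0/(8n)$.

\emph{Case $\rho<\rho_0$.}
Here $h=j+1$.
Lemma~\ref{lem:scale} gives $\delta_{j+1}\le\rho\sigma<\sigma/n^2\le\delta_j$, so $x_{j+1}=H-\delta_{j+1}$.
For every $i\le j$,
\[
z^s_{h,j+1}-z^s_{h,i}\ge\Bigl(\frac1{n^2}-Q\rho\Bigr)\sigma\ge\frac{3\sigma}{4n^2}.
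\]
This gap exceeds both $4\epsilon\sigma$ and $\sigma_h/4$.
Hence $A_h^s=\{j+1\}$ by \eqref{eq:close}, and $s$ is not active by Lemma~\ref{lem:ties}(a).
All claims follow.

\emph{Case $\rho\ge\rho_0$.}
Now $4\epsilon\sigma\le\sigma_h/(8n)$.
So \eqref{eq:close} gives (b), and Lemma~\ref{lem:ties}(b) gives (c).
If $s$ is active, let $I$ be the set of more than $k$ indices in Lemma~\ref{lem:ties}(a), and fix $l\in I$.
For $i\in I$,
\[
\Bigl|\frac{x_i-x_l}\sigma+(\lambda_i(s)-\lambda_l(s))\rho\Bigr|<\frac\rho4.
\]
In particular $|x_i-x_l|/\sigma\le Q\rho\le W$, so the reading approximates this ratio without truncation.
Since $\eta\le\epsilon\le\rho/32$,
\[
|a_{il}+(\lambda_i(s)-\lambda_l(s))\bar\rho|<\frac\rho4+\epsilon<\frac{\bar\rho}2.
\]
The word formed from $l$ and $v=\lambda_l(s)$ therefore agrees with $\lambda(s)$ on $I$.
This proves (d).
\end{proof}

By (d), at most $2nQL$ edges contribute to $G_h$, and each contributes at most $Q\sigma_h$ in absolute value.
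Also $|P_h^{s_0}-H|\le Q\sigma_h$.
Hence $|G_h-H|\le3nQ^2L\sigma_h$, and
\begin{equation}
\label{eq:increment}
|G_{j+1}-G_j|\le B\sigma.
\end{equation}
If $\sigma=0$, then $\sigma_{j+1}=0$, and this inequality holds by \eqref{eq:ends}.

\subsection{Shifted Grids}

\begin{lemma}[Obtaining readings]
\label{lem:grids}
An integer network of constant depth and length $\poly(n,L)$ computes from $x$ a number $\theta_r\ge0$ and a vector $\beta_r$, for each $r=0,\ldots,F$, such that:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item some $\theta_r$ equals $B\sigma$;
\item if $\theta_r>0$, then $\sigma>0$ and $\beta_r/\sigma$ is a bit vector that encodes a reading in unary.
\end{enumerate}
\end{lemma}
\begin{proof}
For a feature $u$ and an integer $\xi$, put
\[
b_\xi(u)=\relu(Ru-\xi\sigma)-\relu(Ru-(\xi+1)\sigma),\qquad\tau_\xi(u)=b_{\xi-1}(u)-b_{\xi+1}(u).
\]
Let $\Xi_r$ be the set of integers $\xi\equiv3r\pmod{3(F+1)}$ with $|\xi|\le RW$.
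The vector $\beta_r$ lists $b_\xi(u)$ for all features $u$ and all $\xi\in\Xi_r$, and
\[
\theta_r=B\,\relu\Bigl(\sigma-\sum_u\sum_{\xi\in\Xi_r}\tau_\xi(u)\Bigr).
\]
If $\sigma=0$, all these values vanish and both claims hold.

Let $\sigma>0$.
The function $\tau_\xi(u)$ is nonnegative, equals $\sigma$ when $Ru/\sigma\in[\xi,\xi+1]$, and vanishes unless $Ru/\sigma\in(\xi-1,\xi+2)$.
These open intervals are disjoint for distinct multiples $\xi$ of three.
Each of the $F$ features therefore affects at most one of the $F+1$ values $\theta_r$, which proves (a).

If $\theta_r>0$, then no $Ru/\sigma$ lies in $[\xi,\xi+1]$ with $\xi\in\Xi_r$.
So $b_\xi(u)/\sigma$ is the bit $[Ru/\sigma>\xi]$.
Assign to $u$ the value $\xi/R$ for the largest $\xi\in\Xi_r$ whose bit is one, or $-W$ if there is none.
Consecutive values $\xi/R$ differ by $\eta$, so this is a reading.
\end{proof}

\subsection{The Network}

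\begin{proposition}[Assembly]
\label{prop:assembly}
Suppose we are given an \EOL{} instance of size $m$, a listable code with parameters $(m,n,k,L)$, and a network $N_0$ of depth $D$ that computes $\MAX_{2k}$.
In time $\poly(m,n,L,|N_0|)$ one can construct a network $N$ of depth $D+O(1)$ such that $N(x)=\MAX_n(x)$ at every $x\in\R^n$ where no defect is crowded at any index.
If $N_0$ is an integer network, so is $N$.
From any rational error $x$ of $N$, a solution can be computed in time $\poly(m,n,L,|x|)$.
\end{proposition}
\begin{proof}
For each $j<n$ and each $r\in\{0,\ldots,F\}$ we build a subnetwork with output $V_r$.
We describe its behavior when $\theta_r>0$.
Its output in the other case will not matter.

\emph{The Boolean stage.}
A threshold circuit receives the reading encoded by $\beta_r/\sigma$.
For $h=j,j+1$ it computes $\Lambda_h$ and an array of $2nQL$ ordered pairs of vertices.
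The array contains every edge that meets $\Lambda_h$ exactly once, and its unused entries are $(s_0,s_0)$.
For $s_0$ and for each vertex $s$ in the array, the circuit also outputs the digits of $\lambda(s)$ and selector bits
\[
e_{b,i,l}=[i=i_b\text{ and }l=p]\qquad(b\in[2k],\ i\le h,\ l\le j+1).
\]
Here $i_b$ is the $b$th element of $A_h^s$, or its first element if $|A_h^s|<b$.

This circuit has constant depth and size $\poly(m,n,L)$.
Each entry of a reading and each symbol takes $\poly(n,Q)$ values, so any function of a bounded number of them has a disjunctive normal form of polynomial size.
This covers the tests defining $p$, the letters of the words, and the comparisons defining $A_h^s$.
Selecting elements of sets and removing repeated edges require only counting and equality tests.
The remaining parts are parallel copies of the decoder, the graph circuits and the encoder.
We simulate the circuit by \eqref{eq:gate}, obtaining every output bit multiplied by $\sigma$.

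\emph{The real stage.}
For a bit $e$ we have $e\sigma_h=\clamp(\sigma_h;n^2\sigma e)$.
So one layer computes the vectors $z_h^s$ from the digits of $\lambda(s)$, and three further layers compute $\Phi_h^s$.
By Lemma~\ref{lem:local}(b),
\[
\sum_{i,l}\clamp\bigl(z_{h,i}^s-x_l;\ W\sigma e_{b,i,l}\bigr)=z^s_{h,i_b}-x_p.
\]
A copy of $N_0$ applied to these $2k$ values returns $\widetilde P_h^s-x_p$, where $\widetilde P_h^s=\max_bz_{h,i_b}^s$.
One more layer computes
\[
U_h=(\widetilde P_h^{s_0}-x_p)-\sum_{(s,s')\text{ in the array}}\clamp\bigl(\widetilde P_h^s-\widetilde P_h^{s'};\ \Phi_h^s+\Phi_h^{s'}\bigr).
\]
Put $V_r=U_{j+1}-U_j$.

The same rule defines $\widetilde P_h^s$ for all vertices $s$, including those outside the array.
By Lemma~\ref{lem:local}(a)--(c), these numbers satisfy the hypotheses of Lemma~\ref{lem:cancel}.
By Lemma~\ref{lem:local}(d), the edges outside the array contribute nothing to $\widetilde G_h$.
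The unused entries contribute nothing to $U_h$.
Hence $U_h=\widetilde G_h-x_p$.
If no defect is crowded, it follows that $V_r=G_{j+1}-G_j$ whenever $\theta_r>0$.

\emph{Combining the grids.}
Put $\Theta_r=\theta_0+\cdots+\theta_r$ and $\Theta_{-1}=0$, and define
\[
N_j=\sum_{r=0}^F\bigl(\clamp(V_r;\Theta_r)-\clamp(V_r;\Theta_{r-1})\bigr).
\]
If $\theta_r=0$, the $r$th summand is zero whatever the value of $V_r$.
If no defect is crowded, we may therefore replace every $V_r$ by $G_{j+1}-G_j$.
The sum then telescopes to $\clamp(G_{j+1}-G_j;\Theta_F)$.
This equals $G_{j+1}-G_j$ by \eqref{eq:increment}, since $\Theta_F\ge B\sigma$.
By \eqref{eq:ends}, the network
\[
N=x_1+\lambda_1(s_0)\sigma_1+\sum_{j=1}^{n-1}N_j
\]
outputs $H$.
Every path through it meets at most one copy of $N_0$ and a bounded number of other layers.
All weights outside these copies are integers.

\emph{Recovering a solution.}
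At an error $x$, some defect is crowded at some $j$.
Then $\sigma_j>0$, so $j<n$.
For every $j<n$ with $\sigma_j>0$, compute a reading by rounding, form $\Lambda_j$, and test each of its members.
By Lemma~\ref{lem:local}(d) this finds a defect, and Lemma~\ref{lem:graph} gives a solution.
\end{proof}

\begin{theorem}[Networks whose errors are solutions]
\label{thm:networks}
There is an absolute integer constant $c$ such that the following networks on $n$ inputs can be constructed from any \EOL{} instance of size $m$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item For $1\le k\le n$: an integer network of depth at most $\log k+c$, in time $(mn^k2^{m/k})^c$; and a rational network of depth at most $c$, in time $(mn^k2^{m/k})^c\,2^{k^c}$.
\item For every integer $t$ with $\log(mn)\le t\le m$: an integer network of depth at most $c\log^2m/\log t$, and a rational network of depth at most $c(\log m/\log t)^2$, both in time $2^{t^c}$.
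\end{enumerate}
In each case, every rational error $x$ yields a solution in time polynomial in $|x|$ and the stated time bound.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:assembly} with the code of Lemma~\ref{lem:rs} for (a), and that of Lemma~\ref{lem:nw} for (b).
For the integer networks, let $N_0$ be the binary tree.
For the rational network in (a), let $N_0$ be the depth-two block of Fact~\ref{fact:blocks}.
For the rational network in (b), let $N_0$ be a tree of depth-two blocks of arity $t$.
It has $\lceil\log(2k)/\log t\rceil=O((\log m/\log t)^2)$ levels.
Since $\log k=O(t^2)$, it can be constructed in time $2^{\poly(t)}$.
\end{proof}

\section{Refuters and Unprovability}
\label{sec:refuters}

Throughout this section, $c$ is the constant of Theorem~\ref{thm:networks}.

\begin{theorem}[Depth lower bounds]
\label{thm:integer}
The class of integer networks with $n$ inputs and depth at most $K(n)$ has no polynomial-time refuter in any of the following cases:
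\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.5em]
\item \textup{(H1)} holds and $K(n)\to\infty$;
\item \textup{(H2)} holds and $K(n)=\omega(\log\log\log n)$;
\item \textup{(H3)} holds and $K(n)=\omega(\log\log n)$;
\item \textup{(H4)} holds and $K(n)\ge(\log n)^\gamma$ for some $\gamma>0$ and all large $n$.
\end{enumerate}
\end{theorem}

When $2^{K(n)}<n$, every network in this class has an error \cite{HHL23}.

\begin{theorem}[Size lower bounds]
\label{thm:rational}
The class of rational networks with $n$ inputs, depth at most $D$ and length at most $Z(n)$ has no polynomial-time refuter in any of the following cases:
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.5em]
\item \textup{(H1)} holds, $D=c$, and $Z(n)=n^{\omega(1)}$;
\item \textup{(H2)} holds, $D=c$, and $Z(n)=n^{(\log\log n)^{\omega(1)}}$;
\item \textup{(H3)} holds with $\varepsilon\le1$, $D=4c^3/\varepsilon^2$, and $Z(n)=2^{(\log n)^{c+1}}$.
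\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:integer} and~\ref{thm:rational}]
Suppose that a refuter runs in time $O(|N|^e)$, with $e\ge1$.
If Theorem~\ref{thm:networks} constructs a member of its class in time $T$, then \EOL{} is solved in time $T^{O(e)}$.
It remains to choose the parameters, for all sufficiently large $m$.

(1) Fix $k$ and use part~(a) with $n=2^{\lceil m/k^2\rceil}$.
Then $T=2^{O(m/k)}=n^{O(k)}$, with absolute implied constants.
The integer network has constant depth, and the rational network has polynomial length, so each belongs to its class.
The total time is $2^{O(em/k)}$, which contradicts (H1) for large $k$.

(2) Make the same choice of $n$, with $k=\lceil(\log m)^{a+1}\rceil$ and $a$ as in (H2).
Then $k=(\log\log n)^{O(1)}$, and again $T=2^{O(m/k)}=n^{O(k)}$.
The integer network has depth $O(\log\log\log n)$.
The total time $2^{O(em/k)}$ contradicts (H2).

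(3) Use part~(b) with $t=\lceil m^{\varepsilon/(2c)}\rceil$ and $n=2^{\lfloor t/2\rfloor}$, where we may assume $\varepsilon\le1$.
The integer network has depth $O(\log m)=O(\log\log n)$.
The rational network has depth at most $4c^3/\varepsilon^2$ and length at most $2^{t^c}\le2^{(\log n)^{c+1}}$.
The total time $2^{O(em^{\varepsilon/2})}$ contradicts (H3).

(4) We may assume $\gamma\le1$.
Use part~(b) with $t=\lceil(\log m)^{3/\gamma}\rceil$ and $n=2^{\lfloor t/2\rfloor}$.
The integer network has depth at most $c\log^2m\le(\log n)^\gamma$, and the total time is quasi-polynomial.
\end{proof}

Case~(4) with $K(n)=\lfloor\log(n-1)\rfloor$ is the negative answer to \cite[Open Problem~1]{Myr26}.
Case~(1) and the fixed-depth refuter of \cite{Myr26} give the dichotomy stated in the introduction.
The dependence on a fixed depth can be determined almost exactly.

\begin{corollary}[The exponent at fixed depth]
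\label{cor:exponent}
Integer networks of depth at most $K$ with more than $2^K$ inputs have a refuter with running time $|N|^{O(K2^K)}$.
Under \textup{(H1)}, every refuter with running time $O(|N|^e)$ has $e=\Omega(2^K)$.
\end{corollary}
\begin{proof}
For the lower bound, take $k=2^{K-c}$ in case~(1) above.
The resulting algorithm for \EOL{} takes time $2^{O(em/2^K)}$.

For the upper bound, put $d=2^K+1$ and substitute $x_i=x_d$ for $i>d$.
The restricted network differs from $\MAX_d$ \cite{HHL23}.
Start with the $d$ cones on which $\MAX_d$ is linear, and subdivide them one layer at a time into full-dimensional polyhedra on which the network is affine.
A layer cuts each polyhedron by at most $|N|$ hyperplanes into $|N|^{O(d)}$ pieces, which linear programming enumerates.
On some final piece the two affine functions differ, and linear programming finds a point where they do.
\end{proof}

For a class $C$ of networks with a polynomial-time membership test, its \emph{lower bound sentence} states that every member of $C$ with at least some fixed number of inputs has a rational error of polynomial length.

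\begin{corollary}[Unprovability]
\label{cor:v1}
Under the hypotheses of Theorem~\ref{thm:integer} or~\ref{thm:rational}, if the class has a polynomial-time membership test, then $\Vone$ does not prove its lower bound sentence.
\end{corollary}
\begin{proof}
By the witnessing theorem for $\Vone$ \cite{CN10}, in the form of \cite[Proposition~10.2]{Myr26}, a proof would give a polynomial-time refuter.
\end{proof}

\begin{remark}[Other targets]
The construction applies to every function computed by a constant-depth, polynomial-length network with maximum gates of unbounded fan-in.
Replace each gate by a network from Theorem~\ref{thm:networks}.
If the outputs differ at some input, the first gate at which the values differ supplies an error of that network.
This covers sorting and the median, because the sum of the $r$ largest coordinates equals $\min_j\bigl(rx_j+\sum_i\relu(x_i-x_j)\bigr)$.
\end{remark}

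\begin{remark}[The certified collapse]
Open Problem~2 of \cite{Myr26} asks whether a weak theory can prove that every $\MAX_n$ has a depth-two network with a cone certificate.
For sound polynomial-bounded theories the answer is no, for a reason unrelated to network size.
The first weight matrix has rank $n$, since $\MAX_n$ is not invariant under any nonzero translation.
Some $n$ of its rows therefore take all $2^n$ strict sign patterns.
Every input lies in the cone of some leaf, and each leaf fixes one pattern, so the certificate has at least $2^n$ leaves.
Parikh's theorem, applied as in \cite[Appendix~E]{Myr26}, would give certificates of polynomial length.
\end{remark}

\end{document}
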